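# A speed limit for the logistic classifier in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how fast the logistic classifier, fitted to $n$ observations on a $k_n$-dimensional subspace of a Hilbert space, can approach the Bayes risk when the distribution of the data is as favourable as possible. Under the assumptions of Kazakeviciute & Olivo (2018), its expected excess risk is at least $\exp\{-(\lambda^2/2+o(1))n/k_n\}$ for every nonzero parameter, however strong the signal. Here $\lambda=0.6627\ldots$ is the Laplace limit constant. Under a fourth-moment condition the bound holds for all $k_n\to\infty$ with $k_n/n\to0$, and for every such sequence the constant is attained. Consequently, the condition $k_n/n\to0$ for consistency cannot be relaxed for any single distribution in this class. The least squares classifier obeys no such universal limit.

**Keywords and phrases:** Classification, excess risk, functional data analysis, logistic classifier, moderate deviations.

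## 1. Introduction

A common way to classify functional data is to expand each curve in a basis, keep $k$ coefficients and fit a logistic regression to $n$ labelled observations. Kazakeviciute & Olivo (2018) proved that this procedure is consistent in an abstract Hilbert space. Their most distinctive assumption, called (UI), is that the normalized squares of all linear functionals of the covariate are uniformly integrable. They also require $k_n/n\to0$, which they describe as almost necessary.

We ask about the best case. How small can the expected excess misclassification risk $\mathcal E_{kn}$ be if the distribution, the parameter and the basis are all chosen in the classifier's favour? When the conditional probability of a class stays away from $1/2$, one expects decay like $\exp(-cn/k)$. One might also expect that a strong signal makes $c$ arbitrarily large.

In this work we show that the second expectation is wrong. Whenever the theorem of Kazakeviciute & Olivo applies and the parameter is nonzero,

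$$\mathcal E_{k_nn}\ge\exp\Big\{-\Big(\frac{\lambda^2}{2}+o(1)\Big)\frac n{k_n}\Big\},\qquad \lambda=\max_{t>0}\frac t{\cosh t},\quad \frac{\lambda^2}2=0.2196\ldots \tag{1}$$

Asymptotically, an excess risk of $\varepsilon$ thus costs at least $4.55\log(1/\varepsilon)$ observations per fitted coefficient. Under a fourth-moment condition we prove (1) in the whole range $k_n\to\infty$, $k_n=o(n)$. The constant is sharp, and it is attained by a problem whose Bayes risk is about $8.3\%$.

In the literature, exponential upper bounds under margin conditions were obtained by Koltchinskii & Beznosova (2005) and Audibert & Tsybakov (2007). Abramovich & Grinshtein (2019) gave minimax lower bounds for logistic classification. These concern the hardest distribution and do not restrict the easiest one. Chardon et al. (2024, 2026) obtained sharp finite-sample results for the excess logistic loss and the likelihood ratio. These do not bound $\mathcal E_{kn}$ from below, because a fitted logit can be inaccurate and still have the right sign. Sur & Candès (2019) describe the estimate exactly when $k/n$ has a positive limit, but for Gaussian covariates.

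The results nearest in spirit to ours are those of Mourtada (2022) and Holzmüller (2021). For every nondegenerate design, they bound the excess squared error of least squares from below by $k/(n-k+1)$ times the noise variance. We know of no earlier bound of this kind for the misclassification risk of logistic regression. Such a bound concerns a far tail of the fitted logit, so a variance calculation does not suffice. Classical linear expansions, such as that of He & Shao (2000), need roughly $k^2=o(n)$. We instead expand the difference between two coupled estimates, which lets us reach $k=o(n)$.

Section 2 states the results, Section 3 gives two examples, and Section 4 discusses what remains open. The proofs are in Section 5.

## 2. Rate of convergence

Let $E$ be an infinite-dimensional separable Hilbert space and $X$ a random element of $E$. Put $\sigma(t)=1/(1+\exp(-t))$. The label $Y\in\{-1,1\}$ satisfies

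$$\mathsf P(Y=1\mid X)=\sigma(U),\qquad U=\langle\theta_0,X\rangle,\quad\theta_0\in E.$$

Fix nested subspaces $E_k$ with $\dim E_k=k$ and dense union. Given independent copies $(X_j,Y_j)$, $j\le n$, of $(X,Y)$, let $\hat\theta_{kn}$ minimize

$$M_n(\theta)=\frac1n\sum_{j=1}^n\log\big(1+\exp(-Y_j\langle\theta,X_j\rangle)\big)$$

over $E_k$. If there is no unique minimizer, set $\hat\theta_{kn}=0$. Our results do not depend on this convention.

The logistic classifier predicts $\hat Y=1$ if $\langle\hat\theta_{kn},X\rangle>0$, and $\hat Y=-1$ otherwise. With $R^*$ the Bayes risk, its expected excess risk is

$$\mathcal E_{kn}=\mathsf P(\hat Y\ne Y)-R^*=\mathsf E\,|\tanh(U/2)|\,1_{\{\hat Y\neq\operatorname{sign}U\}}. \tag{2}$$

The classifier is *consistent* if $\mathcal E_{k_nn}\to0$.

Write $C(\theta,\theta)=\mathsf E\langle\theta,X\rangle^2$. We use the following assumptions.

**(PD)** $\mathsf E\|X\|^2<\infty$, the form $C$ is positive definite, and $\mathsf P(U=0)=0$.

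**(UI)** The variables $\langle\theta,X\rangle^2/C(\theta,\theta)$, $\theta\ne0$, are uniformly integrable.

**(L$_q$)** For some $K$ and all $\theta$, $\mathsf E|\langle\theta,X\rangle|^q\le K\,C(\theta,\theta)^{q/2}$.

Condition (L$_2$) always holds, and (L$_q$) with $q>2$ implies (UI). For $\theta_0\neq0$, condition (PD) follows from the full rank and moment assumptions (FR) and (M) of Kazakeviciute & Olivo.

Define the Fisher information form, its value at $\theta_0$, and the normalized variance function:

$$F(\theta,\theta)=\mathsf E\,\sigma'(U)\langle\theta,X\rangle^2,\qquad J=F(\theta_0,\theta_0),\qquad \rho_k(x)=\frac1k\max_{0\neq\theta\in E_k}\frac{\langle\theta,x\rangle^2}{F(\theta,\theta)}.$$

Since $u^2\sigma'(u)=(u/2)^2/\cosh^2(u/2)$, we have $J\le\lambda^2$. Equality holds exactly when $|U|=u_*$ almost surely, where $u_*=2.399\ldots$ solves $u\tanh(u/2)=2$.

**Theorem 1.** *Assume (PD), (UI) and (L$_q$) for some $q\in[2,4]$. Let $k_n\to\infty$ and $k_n=o(n^{3/2-2/q})$. Then the logistic classifier is consistent, and*

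$$\liminf_{n\to\infty}\frac{k_n}n\log\mathcal E_{k_nn}\ge-\frac J2\ge-\frac{\lambda^2}2. \tag{3}$$

*Moreover, the left side is at least $-\gamma/2$ for every $\gamma>0$ such that*

$$\liminf_{n\to\infty}\mathsf P\big(U^2\le\gamma\rho_{k_n}(X)\big)>0. \tag{4}$$

With (UI) alone, the theorem covers $k_n=o(\sqrt n)$. This includes every sequence allowed by Kazakeviciute & Olivo. Indeed, they require $n\tau_{k_n}^4\to\infty$, where the smallest eigenvalue $\tau_k$ of $C$ on $E_k$ is at most $\mathsf E\|X\|^2/k$. With (L$_4$), the theorem covers all $k_n=o(n)$, and this gives a necessity result.

**Corollary 1.** *Assume (PD) and (L$_4$). For every $\varepsilon>0$ there is $\kappa>0$ such that*

$$\mathcal E_{kn}\ge\exp\{-(J/2+\varepsilon)n/k\}\qquad\text{whenever } 1/\kappa\le k\le\kappa n. \tag{5}$$

*Hence, if $k_n\to\infty$ and $k_n\le\kappa n$, the classifier is consistent if and only if $k_n/n\to0$. Also, given any $K_n\to\infty$, it is consistent for all $k_n\to\infty$ with $k_n\le K_n$ if and only if $K_n/n\to0$.*

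For a matching upper bound we use a sub-Gaussian assumption, which implies (L$_4$).

**(SG)** For some $K$ and all $\theta\neq0$, $\mathsf E\exp\{\langle\theta,X\rangle^2/(K\,C(\theta,\theta))\}\le2$.

**Theorem 2.** *Assume (PD) and (SG). Suppose that $\theta_0\in\bigcup_kE_k$, that $|U|$ is bounded and bounded away from $0$, and that, for some $\gamma>0$, almost surely $U^2\ge\gamma\rho_k(X)$ for all sufficiently large non-random $k$. If $k_n\to\infty$ and $k_n/n\to0$, then*

$$\limsup_{n\to\infty}\frac{k_n}n\log\mathcal E_{k_nn}\le-\frac\gamma2.$$

*If $|U|$ equals a constant $u$, then the least squares classifier, which minimizes $\sum_j(Y_j-\langle\theta,X_j\rangle)^2$ over $E_{k_n}$, satisfies the same bound with $\gamma(\sinh u/u)^2$ in place of $\gamma$.*

Theorem 1 also covers a model with an intercept when $\mathsf EX=0$ and the true logit is almost surely nonzero. The vector $(1,X)$ inherits (UI) by Section 5.5 of Kazakeviciute & Olivo (2018), and it inherits (L$_q$) by Minkowski's inequality.

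## 3. Examples

The first example shows that both inequalities in (3) are sharp. The second shows that (UI) cannot be omitted from Theorem 1. In both, $E=\ell^2$, the space $E_k$ is spanned by the first $k$ coordinate vectors, $\theta_0=(1,0,0,\ldots)$, and

$$X=U\,(\zeta_1,\ 2^{-1}\zeta_2,\ 2^{-2}\zeta_3,\ldots),\qquad\zeta_1=1.$$

Here $|U|$ is bounded and bounded away from $0$, and $U$ is independent of $(\zeta_l)$.

**Example 1.** Let $\zeta_2,\zeta_3,\ldots$ be independent and symmetric, with $\zeta_l^2$ uniform on $[1-1/l,1+1/l]$. Then $X$ is bounded, $\mathsf P(\langle\theta,X\rangle=0)=0$ for $\theta\ne0$, and (SG) follows from Hoeffding's inequality. So (FR), (M) and all the assumptions listed in Section 2 hold. The coordinate vectors are $F$-orthogonal, which gives

$$\rho_k(X)=\frac{U^2}{J}\cdot\frac1k\sum_{l\le k}\zeta_l^2=\frac{U^2}J\Big(1+O\Big(\frac{\log k}k\Big)\Big)$$

with a non-random error bound. Theorem 2 applies with every $\gamma<J$. Together with Theorem 1, it yields

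$$\mathcal E_{k_nn}=\exp\{-(J/2+o(1))\,n/k_n\}$$

for every $k_n\to\infty$ with $k_n/n\to0$. Taking $|U|=u_*$ gives equality in (1).

If $|U|=u$, the coefficient of $n/k_n$ in the exponent is $u^2/(8\cosh^2(u/2))$, which tends to $0$ as $u\to\infty$. For least squares on the same data it is at least $\frac12\sinh^2(u/2)$, which tends to infinity. Least squares is therefore exponentially better here, although the logistic model is correct.

*Table 1. Exponents in Example 1, computed from these formulas.*

| $u$ | 1 | 2.399 | 4 | 6 |
|---|---|---|---|---|
| Bayes risk | 0.269 | 0.083 | 0.018 | 0.0025 |
| Logistic classifier | 0.098 | 0.220 | 0.141 | 0.044 |
| Least squares (lower bound) | 0.136 | 1.138 | 6.577 | 50.18 |

**Example 2.** Let $\zeta_l$ be the $l$th Haar function, scaled to have supremum $1$, evaluated at a single uniform point of $[0,1]$. Then (PD) holds, while (UI) and (FR) fail.

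For $k=2^m$, the fit splits into $k$ regressions of $Y$ on $U$, one on each dyadic interval. The coefficient on an interval exists and is positive if $\sum Y_jU_j>0$ there and at least one term of this sum is negative. By Chernoff's bound, the first condition fails with probability at most

$$\Big(1-\frac{1-\mathsf E\exp(-YU/2)}k\Big)^n,\qquad\text{where }\ \mathsf E\exp(-YU/2)=\mathsf E\frac1{\cosh(U/2)}.$$

The second fails with probability $(1-R^*/k)^n$. Let $|U|=0.01$ with probability $2/3$, and $|U|=20$ otherwise. A union bound gives $\mathcal E_{kn}\le2k\exp(-0.33\,n/k)$. This violates (1) for dyadic $k_n\to\infty$ with $k_n=o(\sqrt n)$.

## 4. Discussion

Informally, the limit has the following cause. The fitted logit at $x$ has variance about $k\rho_k(x)/n$, and $\mathsf E\,\sigma'(U)\rho_k(X)=1$ for every design. A stronger signal moves the logit away from $0$ linearly, but it inflates this variance exponentially. Assumption (UI) spreads each linear functional over many observations, which makes the relevant tail at least Gaussian. The averaging identity is familiar from optimal design (Kiefer & Wolfowitz, 1960). So is the number $2.399$, which gives the best design points for estimating a logistic slope (Ford et al., 1992).

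Our bounds concern the expected risk, and the $o(1)$ terms depend on the distribution. Corollary 1 makes no claim about an individual sequence with $k_n>\kappa n$. We do not know whether (UI) alone suffices in the whole range $k_n=o(n)$, or whether some larger universal constant is valid without (UI).

## 5. Proofs

### 5.1. Facts from probability theory and convex analysis

A bar denotes an average over $j=1,\ldots,n$, and $|\cdot|$ is the Euclidean norm. The symbol $\lesssim$ hides constants that do not depend on $n$, and $c$ denotes such a positive constant.

**Proposition 1** (Symmetrization and contraction; Ledoux & Talagrand (1991), Lemma 6.3 and Theorem 4.12). *If $\xi_j$ are i.i.d. in $\mathbb R^k$ and $\phi$ is $1$-Lipschitz with $\phi(0)=0$, then*

$$\mathsf E\sup_{|a|\le1}\big|\overline{\phi(a\cdot\xi)}-\mathsf E\phi(a\cdot\xi)\big|\le4\sqrt{\mathsf E|\xi|^2/n}.$$

**Proposition 2** (Change of measure). *For probability measures $P,Q$ and an event $W$ with $Q(W)>0$,*

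$$\log P(W)\ge-\frac{\mathrm{KL}(Q\|P)+\log2}{Q(W)}.$$

This is the data processing inequality applied to $1_W$.

**Proposition 3** (Vershynin (2012), Theorem 5.39). *Let an $N\times k$ matrix have independent sub-Gaussian rows with second moment matrix $I$. For $t\ge0$, with probability at least $1-2\exp(-ct^2)$, all its singular values are within $c'\sqrt k+t$ of $\sqrt N$. The constants depend only on the sub-Gaussian norms.*

**Proposition 4** (Localization). *Let a convex $C^2$ function on $\mathbb R^k$ have Hessian at least $cI$ on a closed ball of radius $s$. If its gradient at the centre has norm $g<cs$, then it has a unique minimizer, which lies within $g/c$ of the centre.*

Indeed, the radial derivative at distance $t\le s$ is at least $ct-g$.

We also use $|\sigma''|\le\sigma'\le1/4$. As in Bach (2010), this gives

$$\exp(-|t|)\le\sigma'(s+t)/\sigma'(s)\le\exp(|t|). \tag{6}$$

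### 5.2. The function $M_n(\theta)$ for edited samples

From now on (PD) and (UI) hold, $k=k_n\to\infty$ and $k/n\to0$. All arguments remain valid when $n$ runs through a subsequence. Write $w=\sigma'(U)$, $y=(Y+1)/2$ and $\hat\theta=\hat\theta_{kn}$.

By (UI), there is $b$ such that $\mathsf E\langle\theta,X\rangle^21_{\{|U|>b\}}\le C(\theta,\theta)/2$ for all $\theta$. Hence $4F\le C\le c_0F$ with $c_0=2/\sigma'(b)$.

Identify $E_k$ with $\mathbb R^k$ through an $F$-orthonormal basis, and write $\langle\theta,x\rangle=\theta\cdot\xi(x)$ for $\theta\in E_k$. With $\xi=\xi(X)$,

$$\mathsf E\,w\xi\xi^\top=I,\qquad4|a|^2\le\mathsf E(a\cdot\xi)^2\le c_0|a|^2,\qquad\rho_k(X)=|\xi|^2/k. \tag{7}$$

Assumption (UI) gives

$$\psi(b):=\sup_k\sup_{|a|=1}\mathsf E(a\cdot\xi)^21_{\{|a\cdot\xi|>b\}}\to0\qquad(b\to\infty).$$

Each $\rho_k(X)$ is an average of variables $(a\cdot\xi)^2$ with $|a|=1$, so the sequence $(\rho_k(X))$ is also uniformly integrable.

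Let $\theta_*$ be the projection of $\theta_0$ on $E_k$ in the inner product of $E$. Then $|\theta_*|$ is bounded and $\mathsf E|\theta_*\cdot\xi-U|\to0$. Put $B=\{\theta:|\theta-\theta_*|\le1\}$.

Given $\alpha_n\to0$, an *edited sample* is obtained by changing at most $\alpha_nn$ labels and deleting at most one observation. If its labels are $z_j\in\{0,1\}$, its criterion has gradient and Hessian

$$G(\theta)=\frac1n\sum_j\big(\sigma(\theta\cdot\xi_j)-z_j\big)\xi_j,\qquad H(\theta)=\frac1n\sum_j\sigma'(\theta\cdot\xi_j)\xi_j\xi_j^\top,$$

where the sums run over the retained observations.

**Proposition 5.** *Let $e=e_n$ be non-random unit vectors. There are $c_1>0$ and $\varepsilon_n\to0$ such that, with probability tending to $1$, every edited sample has the following properties:*

1. *$H(\theta)\succeq c_1I$ for all $\theta\in B$;*
2. *its criterion has a unique minimizer $\vartheta$, and $|\vartheta-\theta_*|\le\varepsilon_n$;*
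3. *$|H(\vartheta)^{-1}e-e|\le\varepsilon_n$.*

*Proof.* All $o_p(1)$ terms below are uniform over edited samples.

*Step 1: small perturbations.* For fixed $b>0$, Proposition 1 and (7) give

$$\sup_{|a|\le1}\overline{|a\cdot\xi|}\le\sqrt{c_0}+o_p(1),\qquad\sup_{|a|\le1}\overline{(|a\cdot\xi|-b)_+}\le c_0/b+o_p(1). \tag{8}$$

Thus $|\overline{v\xi}|\le b\,\overline{|v|}+c_0/b+o_p(1)$ simultaneously for all $v\in[-1,1]^n$. As $b$ is arbitrary, any uniformly bounded weights $v_j$, even data-dependent ones, satisfy

$$\overline{|v|}=o_p(1)\quad\Longrightarrow\quad|\overline{v\xi}|=o_p(1). \tag{9}$$

*Step 2: property 1.* We use the small-ball argument of Koltchinskii & Mendelson (2015). Take $b\ge1$ with $\psi(b)\le2$, and put $\beta=1/(2b^2)$. For unit $a$,

$$\mathsf E\min(|a\cdot\xi|,1)\ge b^{-2}\,\mathsf E(a\cdot\xi)^21_{\{|a\cdot\xi|\le b\}}\ge4\beta.$$

By Proposition 1, with probability tending to $1$ all the corresponding empirical means are at least $3\beta$. Then, for every unit $a$, at least $2\beta n$ indices satisfy $|a\cdot\xi_j|\ge\beta$.

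By (8), there is a constant $b'$ such that, with probability tending to $1$, for every $\theta\in B$ at most $\beta n$ indices satisfy $|\theta\cdot\xi_j|>b'$. Therefore $a^\top H(\theta)a\ge\sigma'(b')\beta^2(\beta-1/n)$.

*Step 3: property 2.* The vector $\overline{(\sigma(U)-y)\xi}$ has mean square norm $k/n$. It differs from $G(\theta_*)$ by $\overline{v\xi}$, where $|v_j|\le2$ and

$$\overline{|v|}\le\overline{|\theta_*\cdot\xi-U|}+\alpha_n+1/n=o_p(1).$$

So $|G(\theta_*)|=o_p(1)$ by (9), and Proposition 4 applies.

*Step 4: property 3.* Put $H=H(\vartheta)$ and $\hat w_j=\sigma'(\vartheta\cdot\xi_j)$, with $\hat w_j=0$ for a deleted observation. Property 2 and (8) give $\overline{|\hat w-w|}=o_p(1)$.

Fix $b$ and split $e\cdot\xi=s'+s''$, where $s'=(e\cdot\xi)1_{\{|e\cdot\xi|\le b\}}$. Then $He=\overline{\hat ws'\xi}+\overline{\hat ws''\xi}$. For the first term, (9) and (7) give

$$|\overline{(\hat w-w)s'\xi}|=o_p(1),\qquad\mathsf E|\overline{ws'\xi}-\mathsf Ews'\xi|^2\le b^2k/n,\qquad|\mathsf Ews'\xi-e|\le\sqrt{\psi(b)}.$$

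For the second, the Cauchy–Schwarz inequality gives $|a\cdot\overline{\hat ws''\xi}|^2\le(a^\top Ha)\,\overline{s''^2}$ for all $a$. Apply this with $a=H^{-1}a'$ and $|a'|=1$. We obtain

$$|e-H^{-1}e|=|H^{-1}(He-e)|\le\frac{\sqrt{\psi(b)}+o_p(1)}{c_1}+\Big(\frac{\overline{s''^2}}{c_1}\Big)^{1/2}.$$

Since $\mathsf E\,\overline{s''^2}\le\psi(b)$ and $b$ is arbitrary, the left side is $o_p(1)$. □

Apply property 2 to the original sample. With (7), it shows that for an independent $X$,

$$\langle\hat\theta,X\rangle-U\to_p0. \tag{10}$$

By (2), the classifier is consistent.

### 5.3. The response of the estimate to a change of labels

We first change a single label. The approximation used below is the leave-one-out step of El Karoui et al. (2013) and Sur & Candès (2019). We need an error bound that requires no upper bound on the sample covariance matrix.

**Lemma 1.** *Fix $b$. Suppose that $|\xi_i|^2\le bk$ and that a sample with observation $i$ deleted has properties 1 and 2, with minimizer $\vartheta$ and Hessian $H=H(\vartheta)$. Put $d=H^{-1}\xi_i/n$. Let $\theta(z)$ be the minimizer when observation $i$ is restored with label $z\in\{0,1\}$. For all sufficiently large $n$,*

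$$\big|e\cdot(\theta(1)-\theta(0))-e\cdot d\big|\lesssim\frac kn|e\cdot d|+\frac1{\sqrt n}\Big(\sum_{j\ne i}(d\cdot\xi_j)^4\Big)^{1/2}.$$

*Proof.* Put $f_j=\vartheta\cdot\xi_j$ and $\ell=d\cdot\xi_i\in[0,bk/(c_1n)]$. Let $r_z\in(-1,1)$ be the unique solution of $r=z-\sigma(f_i+r\ell)$. Then $|r_1-r_0-1|\le\ell/2$.

Fix $z$, and set

$$\tilde\theta=\vartheta+r_zd,\qquad v=\theta(z)-\tilde\theta,\qquad t_j=r_zd\cdot\xi_j.$$

It suffices to prove

$$n|v|^2\lesssim\sum_{j\ne i}t_j^4. \tag{11}$$

The restored criterion has gradient of norm at most $|\xi_i|/n$ at $\vartheta$. By Proposition 4, $\theta(z)$ exists and lies within $|\xi_i|/(c_1n)$ of $\vartheta$. So does $\tilde\theta$. For large $n$, both points therefore lie in $B$, and $n|v|^2\le4bk/(c_1^2n)\le1/16$. This proves (11) if $|t_j|>1/2$ for some $j\neq i$.

Suppose now that $|t_j|\le1/2$ for all $j\ne i$. We have

$$\sum_{j\ne i}(\sigma(f_j)-z_j)\xi_j=0,\qquad\sum_{j\ne i}\sigma'(f_j)t_j\xi_j=r_z\xi_i,\qquad\sigma(\tilde\theta\cdot\xi_i)-z=-r_z.$$

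Hence the gradient of the restored criterion at $\tilde\theta$ equals $n^{-1}\sum_{j\ne i}\eta_j\xi_j$, where

$$\eta_j=\sigma(f_j+t_j)-\sigma(f_j)-\sigma'(f_j)t_j.$$

Put $\tilde w_j=\sigma'(f_j+t_j)$, $v_j=v\cdot\xi_j$ and $m_j=v_j\{\sigma(f_j+t_j+v_j)-\sigma(f_j+t_j)\}\ge0$. By (6), for $j\neq i$,

$$|\eta_j|\le\tilde w_jt_j^2,\qquad m_j\ge\tilde w_j|v_j|\big(1-\exp(-|v_j|)\big)\ge\tfrac12\tilde w_j\min(v_j^2,|v_j|).$$

If $|v_j|\ge1$, then $|\eta_jv_j|\le\tilde w_j|v_j|/4\le m_j/2$. Otherwise,

$$|\eta_jv_j|\le\tilde w_j(v_j^2/4+t_j^4)\le m_j/2+t_j^4/4.$$

The gradient vanishes at $\theta(z)$, so

$$\sum_{j=1}^nm_j=-\sum_{j\ne i}\eta_jv_j\le\frac12\sum_{j=1}^nm_j+\frac14\sum_{j\ne i}t_j^4.$$

Property 1 gives $\sum_jm_j\ge c_1n|v|^2$, and (11) follows. □

Next we tilt the distribution of all the labels. Fix $b$, non-random unit vectors $e=e_n$ and numbers $h=h_n$. Put

$$g_j=(e\cdot\xi_j)\,1_{\{|e\cdot\xi_j|\le b,\ |\xi_j|^2\le bk\}}.$$

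Let $V_j$ be independent uniform variables on $[0,1]$, independent of the covariates. Realize the original and the tilted labels as

$$y_j=1_{\{V_j\le\sigma(U_j)\}},\qquad y_j'=1_{\{V_j\le\sigma(U_j+hg_j)\}}.$$

Let $\hat\theta'$ be the estimate computed from the tilted labels.

**Proposition 6.** *Under the assumptions of Theorem 1, if $h\to0$ and $n|h|\to\infty$, then*

$$e\cdot(\hat\theta'-\hat\theta)=h\big(\mathsf E\,wg^2+o_p(1)\big).$$

*Proof. Step 1: changing the labels one at a time.* Put $\Delta_i=y_i'-y_i$. Conditionally on all covariates and on $(V_j)_{j\neq i}$,

$$\mathsf P(\Delta_i\ne0\mid\cdot\,)\le b|h|/4. \tag{12}$$

So with probability tending to $1$ at most $n\sqrt{|h|}$ labels change. We use Proposition 5 with $\alpha_n=\sqrt{|h|}$.

The $i$th *hybrid sample* has labels $y_1',\ldots,y_i',y_{i+1},\ldots,y_n$. Deleting observation $i$ from hybrid $i$ or from hybrid $i-1$ gives the same reduced sample, which is independent of $(X_i,V_i)$. Let $W_i$ be the event that this reduced sample has properties 1–3. With probability tending to $1$, all the events $W_i$ occur and all hybrids have unique minimizers.

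On $W_i$, let $H_i$ be the Hessian of the reduced sample at its minimizer. Put $d_i=H_i^{-1}\xi_i/n$ and

$$D_i=|(H_i^{-1}e-e)\cdot\xi_i|+\frac kn|H_i^{-1}e\cdot\xi_i|+\sqrt n\Big(\sum_{j\ne i}|d_i\cdot\xi_j|^q\Big)^{2/q}.$$

Set $D_i=0$ outside $W_i$.

If $\Delta_i\ne0$, then $|\xi_i|^2\le bk$ and $e\cdot\xi_i=g_i$. Apply Lemma 1 to each such $i$, bound the $\ell^4$ norm by the $\ell^q$ norm, and sum. With probability tending to $1$,

$$\big|e\cdot(\hat\theta'-\hat\theta)-\overline{\Delta g}\big|\lesssim\frac1n\sum_{i=1}^n|\Delta_i|D_i. \tag{13}$$

*Step 2: the error term.* The vector $\xi_i$ is independent of the reduced sample, which determines $W_i$ and $H_i$. By (7) and properties 1 and 3, the first two terms of $D_i$ have expectation $\lesssim\varepsilon_n+k/n$.

For the third term, write $d_i\cdot\xi_j=\xi_i\cdot H_i^{-1}\xi_j/n$ and apply (L$_q$) conditionally on the reduced sample:

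$$\mathsf E\,1_{W_i}|d_i\cdot\xi_j|^q\lesssim n^{-q}\,\mathsf E|\xi|^q\lesssim n^{-q}k^{q/2}.$$

The last step uses (L$_q$) and Minkowski's inequality. Since $2/q\le1$, Jensen's inequality now gives

$$\max_i\mathsf ED_i\lesssim\varepsilon_n+k/n+k\,n^{2/q-3/2}\to0.$$

The variable $D_i$ does not depend on $V_i$. By (12), the right side of (13) therefore has expectation $o(|h|)$.

*Step 3: the main term.* The average $\overline{\Delta g}$ has mean

$$\mathsf E\,g\{\sigma(U+hg)-\sigma(U)\}=h\,\mathsf Ewg^2+O(h^2).$$

Its variance is at most $b^3|h|/n=o(h^2)$. □

### 5.4. Proof of Theorem 1 and Corollary 1

Consistency was proved in (10).

*Step 1: condition (4) holds for every $\gamma>J$.* By (7), $\mathsf E\,w\rho_k(X)=1$. Hence

$$\gamma-J=\mathsf E\,w\big(\gamma\rho_k(X)-U^2\big)\le\frac\gamma4\,\mathsf E\,\rho_k(X)1_{\{U^2\le\gamma\rho_k(X)\}}.$$

Uniform integrability of $(\rho_k(X))$ gives (4). It remains to prove the last assertion of the theorem.

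*Step 2: choosing test points.* Let $\gamma$ satisfy (4), and write $u(x)=\langle\theta_0,x\rangle$. Since $\mathsf P(U=0)=0$ and $\mathsf E\rho_k(X)\le c_0$, there is $\delta>0$ such that

$$A_n=\{x:\ |u(x)|\ge\delta,\ \ u(x)^2\le\gamma\rho_k(x),\ \ \rho_k(x)\le1/\delta\}$$

satisfies $\mathsf P(X\in A_n)\ge\delta$ for large $n$.

Fix $\varepsilon\in(0,1/3)$. Let $A_n'$ consist of those $x\in A_n$ for which

$$\mathsf P\big(|\langle\hat\theta,x\rangle-u(x)|>\varepsilon\delta/2\big)\le\varepsilon/2.$$

By (10) and Markov's inequality, $\mathsf P(X\in A_n')\ge\delta/2$ for large $n$.

*Step 3: making an error typical.* By (7) and (UI), we can choose $b$ so that $1-\varepsilon\le\mathsf Ewg^2\le1$ for all $k$ and all unit $e$. For $x\in A_n'$, tilt the labels with

$$e=\frac{\xi(x)}{|\xi(x)|},\qquad h=-(1+3\varepsilon)\frac{u(x)}{|\xi(x)|}.$$

Then

$$\delta^3/k\le h^2\le(1+3\varepsilon)^2\gamma/k. \tag{14}$$

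Proposition 6 applies along every sequence $x_n\in A_n'$. Therefore, uniformly in $x\in A_n'$,

$$\frac{\langle\hat\theta',x\rangle}{u(x)}=\frac{\langle\hat\theta,x\rangle}{u(x)}-(1+3\varepsilon)\,\mathsf Ewg^2+o_p(1).$$

The first term on the right is at most $1+\varepsilon/2$ with probability at least $1-\varepsilon/2$. Also $(1+3\varepsilon)(1-\varepsilon)\ge1+\varepsilon$.

Let $P$ and $Q_x$ be the laws of the original and the tilted sample. Let $T_x$ be the set of samples whose fitted logit at $x$ has sign opposite to that of $u(x)$. We have shown that $Q_x(T_x)\ge1-\varepsilon$ for all $x\in A_n'$, once $n$ is large.

*Step 4: the cost of the tilt.* By (6), the divergence of the Bernoulli law with mean $\sigma(s+t)$ from the one with mean $\sigma(s)$ is

$$\int_0^tr\,\sigma'(s+r)\,\mathrm dr\le\tfrac12\exp(|t|)\,\sigma'(s)t^2.$$

So (14) gives, uniformly in $x\in A_n'$,

$$\mathrm{KL}(Q_x\|P)\le\tfrac12\exp(b|h|)\,nh^2\le(1+o(1))(1+3\varepsilon)^2\frac{\gamma n}{2k}.$$

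By (2),

$$\mathcal E_{kn}\ge\frac\delta2\tanh\Big(\frac\delta2\Big)\inf_{x\in A_n'}P(T_x).$$

Proposition 2 and $n/k\to\infty$ now yield

$$\liminf_{n\to\infty}\frac kn\log\mathcal E_{kn}\ge-\frac{(1+3\varepsilon)^2}{1-\varepsilon}\cdot\frac\gamma2.$$

Letting $\varepsilon\to0$ proves Theorem 1.

*Step 5: the corollary.* If no $\kappa$ satisfied (5), there would be violating pairs $(k_m,n_m)$ with $m\le k_m\le n_m/m$. This contradicts Theorem 1 with $q=4$, applied along a subsequence.

If $k_n\to\infty$, $k_n\le\kappa n$ and $k_n/n\not\to0$, then (5) bounds $\mathcal E_{k_nn}$ away from $0$ along a subsequence. If $K_n/n\not\to0$, apply this to $k_n=\lfloor\min(K_n,\kappa n)\rfloor$. Both converse statements follow from (10). □

### 5.5. Proof of Theorem 2

Take $k$ so large that $\theta_0\in E_k$, and choose $\delta>0$ with $\delta\le|U|\le1/\delta$. By (SG) and (7), the vectors $\xi$ are sub-Gaussian uniformly in $k$. Call an event *negligible* if its probability is $O(\exp(-\gamma n/k))$. Let $G$ and $H$ refer to the original sample, and put

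$$S=-G(\theta_0)=\overline{(y-\sigma(U))\xi},\qquad r^2=k/n+1/k\to0.$$

*Step 1: the score.* The summands of $S$ are centred and sub-Gaussian. A $1/2$-net of the unit sphere gives

$$\mathsf P(|S|>Dr)\le5^k\exp\{-cD^2(k+n/k)\}.$$

Fix $D$ so large that this event is negligible.

*Step 2: the Hessian.* We claim that for every $\varepsilon\in(0,1/2)$ there is $s>0$ such that, outside a negligible event,

$$\sup_{|\theta-\theta_0|\le s}\|H(\theta)-I\|\le\varepsilon. \tag{15}$$

Apply Proposition 3 to the rows $\sqrt{w_j}\,\xi_j$, with $t$ a small multiple of $\sqrt n$. This gives $\|H(\theta_0)-I\|\le\varepsilon/3$. Apply it also to every set $\Lambda$ of $\lceil\alpha n\rceil$ rows. There are at most $\exp\{n\alpha(1+\log(1/\alpha))+o(n)\}$ such sets, and $w_j\ge\sigma'(1/\delta)$. For small $\alpha$, a union bound therefore gives

$$\Big\|\sum_{j\in\Lambda}\xi_j\xi_j^\top\Big\|\le\varepsilon n\qquad\text{for all such }\Lambda.$$

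These bounds fail with probability $O(\exp(-cn))$, which is negligible because $k\to\infty$.

When they hold, $\|\overline{\xi\xi^\top}\|\lesssim1$. So if $s$ is small and $|\theta-\theta_0|\le s$, at most $\alpha n$ indices satisfy $|(\theta-\theta_0)\cdot\xi_j|>\sqrt s$. These indices contribute at most $\varepsilon/4$ to $\|H(\theta)-H(\theta_0)\|$, and the others contribute $O(\sqrt s)$. This proves (15).

*Step 3: the remainder.* Suppose that (15) holds and $|S|\le Dr$. For large $n$, Proposition 4 gives $|\hat\theta-\theta_0|\le s$. Then $\hat\theta-\theta_0=\tilde H^{-1}S$, where $\tilde H$ is the average of $H$ over the segment from $\theta_0$ to $\hat\theta$. Hence

$$\hat\theta=\theta_0+S+R,\qquad|R|\le2\varepsilon Dr.$$

Let $\xi$ belong to an independent test point. By assumption, $|\xi|^2\le kU^2/\gamma\le k/(\gamma\delta^2)$. Fix $\beta\in(0,1)$ and consider two cases.

If $k^2\le n$, then $r^2\le2/k$. So $|R\cdot\xi|<\beta\delta$ when $\varepsilon$ is small enough.

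If $k^2>n$, then $r^2\le2k/n$. Conditionally on the sample, the sub-Gaussian bound gives

$$\mathsf P(|R\cdot\xi|\ge\beta\delta\mid\text{sample})\le2\exp\Big\{-\frac{c\beta^2\delta^2}{\varepsilon^2D^2}\cdot\frac nk\Big\},$$

where $c$ does not depend on $\varepsilon$.

Thus, for small $\varepsilon$, we have $|R\cdot\xi|<\beta|U|$ outside a negligible event.

*Step 4: the main term.* Outside negligible events, disagreement with the Bayes classifier requires $|S\cdot\xi|\ge(1-\beta)|U|$. With $e=\xi/|\xi|$, this implies

$$|S\cdot e|\ge t_n:=(1-\beta)\sqrt{\gamma/k}.$$

Given the test point, $S\cdot e$ is an average of i.i.d. centred variables with variance $1$ and uniformly bounded sub-Gaussian norm. Their logarithmic moment generating function is $t^2/2+O(|t|^3)$, uniformly for $|t|\le1$. Since $t_n\to0$, Chernoff's bound gives

$$\mathsf P(|S\cdot e|\ge t_n)\le2\exp\Big\{-(1+o(1))(1-\beta)^2\frac{\gamma n}{2k}\Big\}.$$

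Letting $\beta\to0$ proves the first assertion.

*Step 5: least squares.* Let $|U|=u$ and $m=\tanh(u/2)$. Then $w=(1-m^2)/4$ is constant, and $Y=(m/u)U+2(y-\sigma(U))$. When (15) holds, the least squares estimate is therefore

$$\frac mu\theta_0+2wH(\theta_0)^{-1}S=\frac mu\Big(\theta_0+\frac u{\sinh u}(S+R')\Big),\qquad|R'|\le2\varepsilon|S|.$$

Disagreement with the Bayes classifier requires $|(S+R')\cdot\xi|\ge|U|\sinh u/u$. Repeating Steps 3 and 4 with $t_n$ multiplied by $\sinh u/u$ completes the proof. □
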